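\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\F{{\mathcal F}}
\def\1{{\mathbf 1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\Pois}{Pois}

\begin{document}

\begin{center}
{\large\sc A pairwise criterion for absolute regularity of\\
non-stationary semi-contractive INGARCH(1,1) processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{center}{\bf Abstract}\end{center}
We study time-inhomogeneous, possibly explosive Poisson-INGARCH(1,1) processes with
independent covariates. If the intensity function contracts in the lagged intensity on the
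square root scale, we show that the observed process is absolutely regular if and only if
pairs of distant counts are asymptotically independent, uniformly in time. It is even enough
that this holds up to bounded perturbations of their square roots. Nothing is assumed about
the way the lagged count enters. We also show that the geometric mixing theorem of Doukhan,
Leucht and Neumann remains true without its full contraction condition, for a class of
distances containing all those to which they apply it. If their drift condition is relaxed to
tightness around an arbitrary trend, absolute regularity persists, at a rate which is optimal
in general under moment conditions. Under assumptions uniform in the covariate value, the
rate results extend to serially dependent, strictly exogenous covariates.

\medskip
\noindent{\sl Mathematics Subject Classification:} Primary 60G10; secondary 60J05, 62M10.

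\section{Introduction}\label{S1}

The ARCH and GARCH models of Engle \cite{Eng} and Bollerslev \cite{Bol} describe a time series
through a hidden parameter which is updated after each observation. Their counterparts for
count data are known as INGARCH models. In the Poisson version of order (1,1), the count $Y_t$
is conditionally Poisson distributed with an intensity $\lambda_t$, and the next intensity is
a function of $Y_t$, $\lambda_t$ and a covariate $Z_t$. In the presence of a trend no ergodic
theorem is available, and asymptotic statistics has to rest on mixing properties.

Neumann \cite{Neu} obtained absolute regularity of stationary count processes under a
contraction in both the lagged count and the lagged intensity. Doukhan and Neumann \cite{DN}
required a contraction in the lagged intensity only, a so-called semi-contraction. Their drift
condition excludes unbounded trends, and their rate is subgeometric. Explosive processes were
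treated by Doukhan, Leucht and Neumann \cite{DLN}. Theorem~2.1 of that paper gives a geometric
rate under three conditions: a semi-contraction (A1), a full contraction (A2), and a drift
condition (A3) for two independent copies of the process.

In this paper we determine what is needed in addition to (A1). When (A1) holds on the square
root scale, absolute regularity is \emph{equivalent} to a weak form of asymptotic independence
of just two counts, $Y_k$ and $Y_{k+n}$ (Theorem~\ref{T1}). Thus (A2) and (A3) are replaced by
a necessary and sufficient condition. As for rates, and under a mild restriction on the
distance in use, (A1) and (A3) already give geometric decay, while (A1) and mere tightness
around a trend give absolute regularity with an explicit bound (Theorem~\ref{T2}). These two
results have versions for dependent exogenous covariates (Theorem~\ref{T3}).

Section~\ref{S2} contains the conditions and the main results. In Section~\ref{S3} we derive
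exact criteria for linear models and treat threshold models. Section~\ref{S4} compares the
results with the literature. The proofs are collected in Section~\ref{S5}.

\section{Assumptions and main results}\label{S2}

Let $X_t=(Y_t,Z_t)$, where $Z_t$ is a finite-dimensional covariate, and let
$\F_t=\sigma(\lambda_0,X_0,\dots,X_t)$, $\F_{-1}=\sigma(\lambda_0)$. We assume that, for
$t\in\N_0$,
\begin{equation}\label{model}
Y_t\mid\F_{t-1}\,\sim\,\Pois(\lambda_t),\qquad \lambda_{t+1}=f_t(Y_t,\lambda_t,Z_t),
\end{equation}
where $\lambda_0\ge0$, the functions $f_t\ge 0$ are measurable, and $\Pois(0)$ is the unit mass
at zero. Except in Theorem~\ref{T3} and Corollary~\ref{C3}, $Z_t$ is independent of
$(\F_{t-1},Y_t)$. Its law may vary with $t$. Up to a shift of the index of $f_t$, this is the
setting of \cite{DLN}.

We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. For two random elements or $\sigma$-algebras,
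$\beta(\cdot,\cdot)$ is the distance, in this norm, between the joint law and the product of
the marginals. With $X_{\le k}=(X_t)_{t\le k}$ and $X_{\ge k}=(X_t)_{t\ge k}$, let
\[
\beta^X(n)=\sup_{k\ge0}\beta(X_{\le k},X_{\ge k+n}).
\]
The process $X$ is absolutely regular if $\beta^X(n)\to0$.

The square root distance $h(\lambda,\lambda')=|\sqrt\lambda-\sqrt{\lambda'}|$ plays a special
role. For $c\ge0$ and $Y\sim\Pois(\lambda)$,
\begin{equation}\label{hfacts}
h(\lambda+c,\lambda'+c)\le h(\lambda,\lambda'),\qquad
h(c\lambda,c\lambda')=\sqrt c\,h(\lambda,\lambda'),\qquad \E h(Y,\lambda)^2\le1 .
\end{equation}
Since the Hellinger affinity of two Poisson laws is $e^{-h^2/2}$, we also have
$\|\Pois(\lambda)-\Pois(\lambda')\|\le h(\lambda,\lambda')$. More generally, we admit the
following distances.

\begin{itemize}
\item[{\bf(D)}] The function $d\colon[0,\infty)^2\to[0,\infty)$ is measurable, symmetric and
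zero on the diagonal. For some $K\ge1$ and all $\lambda,\lambda',\lambda''\ge0$,
\begin{gather*}
\|\Pois(\lambda)-\Pois(\lambda')\|\le K d(\lambda,\lambda'),\qquad
d(\lambda,\lambda'')\le d(\lambda,\lambda')+d(\lambda',\lambda'')+K,\\
h(\lambda,\lambda')\le K\big(1+d(\lambda,\lambda')\big).
\end{gather*}
\end{itemize}
Theorem~2.1 of \cite{DLN} is applied there with the distances $|\lambda-\lambda'|$, $h$ and
$d_M=\min\{|\lambda-\lambda'|/M,\,h\}$. All three satisfy (D); note that
$h^2\le|\lambda-\lambda'|$ and $h-M\le d_M\le h$.

Let $(\lambda_t^*)_t$ be an independent copy of $(\lambda_t)_t$. The conditions of \cite{DLN}
are as follows, with constants that do not depend on $t$.
\begin{itemize}
\item[{\bf(A1)}] For some $L\in(0,1)$, all $\lambda,\lambda'\ge0$ and $Y\sim\Pois(\lambda)$
independent of $Z_t$,
\[
\E\, d\big(f_t(Y,\lambda,Z_t),f_t(Y,\lambda',Z_t)\big)\le L\,d(\lambda,\lambda').
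\]
\item[{\bf(A2)}] For some $L_2<1$ and all $\lambda,\lambda'\ge0$, the transitions from
$\lambda_t=\lambda$ and from $\lambda_t=\lambda'$ can be coupled so that the expected distance
of the new intensities is at most $L_2\,d(\lambda,\lambda')$.
\item[{\bf(A3)}] $\E d(\lambda_0,\lambda_0^*)<\infty$ and, for some $\kappa\in(0,1)$ and
$M<\infty$,
\[
\E\big(d(\lambda_{t+1},\lambda^*_{t+1})\mid\lambda_t,\lambda_t^*\big)
\le\kappa\, d(\lambda_t,\lambda_t^*)+M .
\]
\end{itemize}
None of our theorems assumes (A2).

We call a sequence $(\xi_t)_t$ of real random variables \emph{coarsely mixing} if, for every
$\varepsilon>0$, there exist $n\in\N$ and $R<\infty$ with the following property. For each $k$
there are, on an extension of the probability space, two \emph{independent} random variables
$A$ and $B$ such that
\begin{equation}\label{coarse}
\P\big(|\xi_k-A|+|\xi_{k+n}-B|>R\big)\le\varepsilon .
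\end{equation}
This is a weak requirement. It involves only two-dimensional marginals, and it is not affected
by adding a tight sequence to $(\xi_t)_t$. In particular it holds, whatever the dependence
structure, if $(\xi_t-c_t)_t$ is tight for some constants $c_t$.

\begin{thm}\label{T1}
Suppose that (D) and (A1) are fulfilled with a distance $d\le Kh$, for example $d=h$ or
$d=d_M$. Then the following statements are equivalent.
\begin{itemize}
\item[(i)] $X$ is absolutely regular.
\item[(ii)] $\inf_{n\ge1}\sup_{k\ge0}\beta(Y_k,Y_{k+n})=0$.
\item[(iii)] $(\sqrt{Y_t})_t$ is coarsely mixing.
\item[(iv)] $(\sqrt{\lambda_t})_t$ is coarsely mixing.
\end{itemize}
\end{thm}

To obtain rates we use either the tail function
\[
T(r)=\sup_{t}\P\big(d(\lambda_t,\lambda_t^*)>r\big)
\]
or a drift condition with a moving Lyapunov function.
\begin{itemize}
\item[{\bf(A3$'$)}] There are measurable functions $V_t\colon[0,\infty)\to[0,\infty]$ with
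$d(\lambda,\lambda')\le V_t(\lambda)+V_t(\lambda')$ and $\E V_0(\lambda_0)<\infty$, and
constants $\kappa\in(0,1)$, $M<\infty$, such that
$\E(V_{t+1}(\lambda_{t+1})\mid\lambda_t)\le\kappa V_t(\lambda_t)+M$ a.s.\ for all $t$.
\end{itemize}
Under (D), condition (A3) implies (A3$'$). Indeed, take
$V_t(\lambda)=K+\E d(\lambda,\lambda_t^*)$ and integrate the inequality in (A3) over
$\lambda_t^*$.

\begin{thm}\label{T2}
Suppose that (D) and (A1) are fulfilled.
\begin{itemize}
\item[(i)] If (A3), or only (A3$'$), holds, then $\beta^X(n)=O(\rho^n)$ for some $\rho<1$.
\item[(ii)] There exist $c>0$ and $n_0$, depending only on $K$ and $L$, such that
\[
\beta^X(n)\le 2\,T\big(c\sqrt{\log n}\big)+e^{-\sqrt n}\qquad\forall n\ge n_0 .
\]
In particular, $X$ is absolutely regular if $T(r)\to0$ as $r\to\infty$.
\item[(iii)] If $f_t=f$ and $((Y_t,\lambda_t,Z_t))_{t\in\Z}$ is a strictly stationary two-sided
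version, then this process is ergodic, and $\lambda_t=g(X_{t-1},X_{t-2},\dots)$ a.s.\ for a
measurable function $g$.
\end{itemize}
\end{thm}

Thus both geometric mixing and the second assertion of \cite[Theorem~2.1]{DLN} hold without
(A2). We do not claim that $\rho$ is as small as the value $L_2$ obtained there when (A2) is
available. The next result shows the limits of further improvement.

\begin{prop}\label{P1}\leavevmode
\begin{itemize}
\item[(i)] For every non-increasing $\psi\colon[0,\infty)\to(0,1/2]$ there is a model
satisfying (A1) with $d=h$ for which $T\le2\psi$ and
$\beta^X(n)\ge\psi(\sqrt{\log n})/8$ for all $n\ge2$. Moreover, for $p>0$, the rate
$(\log n)^{-p/2}$ which Theorem~\ref{T2}(ii) yields under
$\sup_t\E h(\lambda_t,\lambda_t^*)^p<\infty$ is attained.
\item[(ii)] There is a model with bounded intensities which satisfies (A2) and (A3) with $d=h$
and is not strongly mixing. Hence (A1) cannot be omitted from Theorem~\ref{T1} or
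Theorem~\ref{T2}.
\item[(iii)] Theorem~\ref{T2}(i) becomes false if the last inequality in (D) is omitted.
\end{itemize}
\end{prop}

Finally, we let $Z=(Z_t)_t$ be serially dependent. We call $Z$ \emph{strictly exogenous} if it
is independent of $\lambda_0$ and if \eqref{model} holds with $\F_{t-1}\vee\sigma(Z)$ in place
of $\F_{t-1}$. The independent covariates considered so far have this property.

\begin{thm}\label{T3}
Let $Z$ be strictly exogenous. Suppose that (D) holds, and that (A1) holds, with a common
constant $L$, whenever $Z_t$ is replaced by a fixed covariate value $z$.
\begin{itemize}
\item[(i)] For $n_0\le m<n$,
\[
\beta^Z(n)\le\beta^X(n)\le\beta^Z(n-m)+2\,T\big(c\sqrt{\log m}\big)+e^{-\sqrt m}.
\]
In particular, if $T(r)\to0$, then $X$ is absolutely regular if and only if $Z$ is.
\item[(ii)] Suppose in addition that $\sup_t\E d(\lambda_t,\lambda^*_t)<\infty$ and that, for
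some $\kappa\in(0,1)$, $M<\infty$ and all $t,\lambda,\lambda',z$,
\begin{equation}\label{pairdrift}
\E\, d\big(f_t(Y,\lambda,z),f_t(Y',\lambda',z)\big)\le\kappa\, d(\lambda,\lambda')+M,
\end{equation}
where $Y\sim\Pois(\lambda)$ and $Y'\sim\Pois(\lambda')$ are independent. Then there are
$C<\infty$ and $\rho<1$ such that $\beta^X(n)\le\beta^Z(n-m)+C\rho^m$ for $0\le m<n$.
\end{itemize}
\end{thm}

All three theorems use a single coupling, in which the counts are maximally coupled at every
step. Two versions which start at distance at most $R$ then produce the same counts forever
with a probability that is bounded below in terms of $R$, however large the intensities are.
This leads to Theorems~\ref{T2} and~\ref{T3}. In Theorem~\ref{T1} two independent versions need
not come close to each other, and another argument is required. The conditional probability of
a remote future event is a bounded martingale, so it is almost constant over some long stretch
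of time. During such a stretch the coupling forces it to depend only on the rough position of
$\sqrt{\lambda_t}$, and then \eqref{coarse} shows that it is almost deterministic.

\section{Examples}\label{S3}

\subsection{Linear Poisson-INGARCH processes with a deterministic trend}

Consider
\begin{equation}\label{lin}
\lambda_{t+1}=a_tY_t+b_t\lambda_t+Z_t,\qquad a_t,b_t,Z_t\ge0 .
\end{equation}
By \eqref{hfacts}, (A1) holds with $d=h$ as soon as $\sup_tb_t<1$. Corollary~3.2 in \cite{DLN}
requires $\sup_t(a_t+b_t)<1$. For deterministic covariates it turns out that the index of
dispersion alone decides.

\begin{cor}\label{C1}
Suppose that \eqref{lin} holds, where $\lambda_0>0$ and $Z_t=z_t$ are non-random,
$\inf_tz_t>0$, $0<\inf_ta_t\le\sup_ta_t<\infty$ and $\sup_tb_t<1$. Then the following
statements are equivalent.
\begin{itemize}
\item[(i)] $X$ is strongly mixing.
\item[(ii)] $\beta^X(n)=O(\rho^n)$ for some $\rho<1$.
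\item[(iii)] $\sup_t\var(Y_t)/\E Y_t<\infty$.
\end{itemize}
If $a_t=a$, $b_t=b$ and $z_t=\gamma^t$ with $\gamma\ge1$, they hold if and only if
$a+b<\sqrt\gamma$.
\end{cor}

For $1<a+b<\sqrt\gamma$ we obtain geometric mixing although (A2) fails for each of
$|\lambda-\lambda'|$, $h$ and $d_M$, as one sees by taking $\lambda'=0$ and
$\lambda\to\infty$.

\subsection{Linear Poisson-INGARCH processes with a random trend}

Corollary~3.2 in \cite{DLN} also requires $\sup_t\E|\sqrt{Z_t}-\E\sqrt{Z_t}|<\infty$.
Theorem~\ref{T1} replaces this by an exact condition, without any moment assumption.

\begin{cor}\label{C2}
Suppose that \eqref{lin} holds with independent covariates and $\sup_t(a_t+b_t)<1$. Let
$\mu_0=\lambda_0$ and $\mu_{t+1}=(a_t+b_t)\mu_t+Z_t$. Then $X$ is absolutely regular if and
only if $(\sqrt{\mu_t})_t$ is coarsely mixing.

In particular, let $\lambda_0=0$, $a_t+b_t=s\in(0,1)$ and $Z_t=(t+1)\zeta_t$ with i.i.d.\
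$\zeta_t\ge0$.
\begin{itemize}
\item[(i)] If $\zeta_0$ has a density and a finite mean, then $X$ is absolutely regular.
\item[(ii)] If $\zeta_0\sim{\rm Bin}(1,1/2)$ and $s=1/3$, then $X$ is not absolutely regular.
\end{itemize}
\end{cor}

In both special cases the fluctuations of $\sqrt{\lambda_t}$ are of order $\sqrt t$. Neither a
drift condition nor a tightness condition could therefore tell them apart.

\subsection{Threshold Poisson-INGARCH processes}

\begin{cor}\label{C3}
Let $\lambda_{t+1}=c_t(Y_t)+b_t(Y_t)\lambda_t+Z_t$, where $c_t(y),b_t(y),Z_t\ge0$ and $Z$ is
strictly exogenous. Put $F_t(y)=c_t(y)+b_t(y)y$ and suppose that
\begin{itemize}
\item[(i)] $\sup_{t,y}b_t(y)<1$,
\item[(ii)] $h(F_t(y),F_t(y'))\le\kappa\,h(y,y')+M$ for some $\kappa\in(0,1)$, $M<\infty$ and
all $t,y,y'$,
\item[(iii)] $\E\sqrt{\lambda_0}<\infty$ and $\sup_t\E|\sqrt{Z_t}-\E\sqrt{Z_t}|<\infty$.
\end{itemize}
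Then $\beta^X(n)\le\beta^Z(n-m)+C\rho^m$ for some $C<\infty$, $\rho<1$ and all $0\le m<n$.
\end{cor}

This covers the two-regime model of \cite{WLYDL}, with coefficients $(a_1,b_1)$ below and
$(a_2,b_2)$ above a fixed threshold, if $b_1<1$ and $a_2+b_2<1$. Here it may be driven by
dependent covariates with an arbitrarily strong trend. Thresholds $r_t$ which move with the
trend are possible as well. For instance, (i) and (ii) hold for $b_t(y)=b$ and
$c_t(y)=ay+\gamma\sqrt{r_t}\,\1(y>r_t)$, with $0<a+b<1$ and any $\gamma\ge0$, because
$h(F_t(y),(a+b)y)\le\gamma/(2\sqrt{a+b})$.

\section{Relation to previous work and possible perspectives}\label{S4}

The model and conditions (A1) to (A3) come from \cite{DLN}, as does the insight that the square
root scale is the right one for explosive Poisson processes. That approach was carried over to
linear multivariate models by Debaly, Neumann and Truquet \cite{DNT}, and to log-linear models
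with other conditional distributions by Leucht and Neumann \cite{LN}. These papers give
sufficient conditions which rest on a full contraction. We know of no earlier necessary and
sufficient condition of the kind in Theorem~\ref{T1}.

Repeated attempts at a permanent coupling under a semi-contraction go back to \cite{DN}, where
the rate $\rho^{\sqrt n}$ is obtained in the non-explosive case. Lu and Zhu \cite{LZ} recently
proved a geometric rate for stationary softplus models beyond the fully contractive region.
Theorem~\ref{T2}(i) allows general time-varying intensity functions and explosive trends.
Theorem~\ref{T2}(iii) is included for completeness, and its proof follows \cite{DLN}. The
product of a distance-like function and a Lyapunov function in Lemma~\ref{L2}(ii) is borrowed
from the weak Harris theorem of Hairer, Mattingly and Scheutzow \cite{HMS}. The martingale step
in the proof of Theorem~\ref{T1} is in the spirit of the zero--two laws for Markov chains; see
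Tong and van Handel \cite{TvH}. Corollary~\ref{C2}(ii) adapts the example of Andrews
\cite{And}.

The transfer of strong mixing from dependent covariates was studied by Truquet \cite{Tru},
whose results for INGARCH processes concern stationary, fully contractive models. Lovas
\cite{Lov} and Lovas and Truquet \cite{LT} treat Markov chains in random environments under
minorization conditions. These may fail for the intensity process, whose transition laws can be
mutually singular. The device of restarting the process at an intermediate time, which we use
for Theorem~\ref{T3}, is taken from \cite{Tru}.

Theorem~\ref{T1} is qualitative and is proved for order (1,1) and independent covariates. We
leave open whether it has analogues for higher orders, with pairs of blocks in place of pairs
of counts, or for dependent covariates.

\section{Proofs}\label{S5}

We begin with two lemmas, in which (D) and (A1) are assumed. Let $K_1=K/(1-L)$, and let
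$p_\lambda$ be the probability mass function of $\Pois(\lambda)$.

The \emph{coupled chain} $U_t=(\lambda_t,\lambda_t')$ moves as follows. Given
$U_t=(\lambda,\lambda')$, we put $Y_t=Y_t'=y$ with probability
$p_\lambda(y)\wedge p_{\lambda'}(y)$. With the remaining probability, $Y_t$ and $Y_t'$ are drawn
independently from the normalized versions of $(p_\lambda-p_{\lambda'})_+$ and
$(p_{\lambda'}-p_\lambda)_+$. Both intensities are then updated by $f_t$, with the same
covariate $Z_t$. Given the joint past, each component follows \eqref{model}. We write
$\P_{s,u}$ for the law of the chain started in $U_s=u$, and
\[
\tau=\inf\{j\ge0\colon Y_{s+j}\ne Y'_{s+j}\}.
\]

\begin{lem}\label{L1}
For all $s,j\in\N_0$ and all pairs $u$:
\begin{itemize}
\item[(i)] $\E_{s,u}[d(U_{s+j});\tau\ge j]\le L^jd(u)$, $\ \P_{s,u}(\tau=j)\le KL^jd(u)$, and
$\P_{s,u}(\tau<\infty)\le K_1d(u)$.
\item[(ii)] If $R\ge1$ and $d(u)\le R$, then
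$\P_{s,u}(\tau=\infty)\ge\delta(R):=e^{-C_0R^2}$, where $C_0$ depends only on $K$ and $L$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Since $p_\lambda\wedge p_{\lambda'}\le p_\lambda$, the first inequality follows from (A1)
by induction. The second one then follows from (D), and the third by summation.

(ii) Condition (A1) holds only on average, and it may be destroyed by conditioning on the
agreement of the counts. We therefore introduce an auxiliary law $Q$. Under $Q$, both
recursions receive the same covariate and the same count, and this count is Poisson distributed
with the \emph{smaller} of the two intensities. Put $d_j=d(U_{s+j})$. As $d$ is symmetric, (A1)
gives $\E_Qd_j\le L^jR$.

Let $v\le w$ be the two intensities at time $s+j$, and let
$\ell_j=\log\max\{1,p_v(Y_{s+j})/p_w(Y_{s+j})\}$. With $S_m=\sum_{j<m}\ell_j$ we have, for
every measurable $\phi\ge0$,
\begin{equation}\label{change}
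\E_{s,u}[\phi(U_{s+m});\tau\ge m]=\E_Q\big[\phi(U_{s+m})\,e^{-S_m}\big].
\end{equation}
If $w=0$, then $\ell_j=0$. Otherwise
$\sum_yp_v(y)^2/p_w(y)=e^{(w-v)^2/w}\le e^{4h(v,w)^2}$. By Jensen's inequality and (D), the
conditional $Q$-expectation of $\ell_j$, given the past, is therefore at most
\begin{equation}\label{ell}
\log\big(1+e^{4h(v,w)^2}\big)\le1+4h(v,w)^2\le9K^2(1+d_j^2).
\end{equation}

Let $m\ge1$ be minimal with $K_1L^mR\le1/8$, and let $A=4R/(1-L)$. By Markov's inequality, the
event $E=\{\sum_{j<m}d_j\le A,\ K_1d_m\le1/2\}$ has $Q(E)\ge1/2$. On $E$, the sum $S_m$
coincides with $\sum_{j<m}\ell_j\1(d_0+\dots+d_j\le A)$. By \eqref{ell}, the latter sum has
$Q$-expectation at most $B=9K^2(m+A^2)$. Hence $Q(E\cap\{S_m\le4B\})\ge1/4$. The Markov
property, part (i) and \eqref{change} now give
\[
\P_{s,u}(\tau=\infty)\ge\E_Q\big[(1-K_1d_m)_+\,e^{-S_m}\big]\ge e^{-4B}/8 .
\]
Since $m=O(1+\log R)$, we have $B=O(R^2)$, with constants depending only on $K$ and $L$.
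\end{proof}

\begin{lem}\label{L2}
Let the coupled chain start at time $s$ with an arbitrary distribution, and let $E_m$ be the
event that $Y_t\ne Y_t'$ for some $t\ge s+m$.
\begin{itemize}
\item[(i)] For $R\ge1$ there is $\theta=\theta(K,L,R)$ with $\log\theta\ge e^{-C_1R^2}$, where
$C_1$ depends only on $K$ and $L$, such that
\[
\P(E_m)\le\theta^{-m}+(1-\theta^{-1})\sum_{j=0}^{m-1}\theta^{-(m-1-j)}\,
\P\big(d(U_{s+j})>R\big).
\]
\item[(ii)] Let $W_t\ge d(U_t)$ be functions of $U_t$ with $\E W_s<\infty$ and
$\E(W_{t+1}\mid U_t)\le\kappa W_t+M$ a.s., where $\kappa\in(0,1)$. Then
$\P(E_m)\le\rho^m(1+\E W_s)^{1/2}$ with $\rho=\rho(K,L,\kappa,M)<1$.
\end{itemize}
\end{lem}

\begin{proof}
For $1<\theta\le L^{-1/2}$, let $g_t(u)=\E_{t,u}[\theta^{\tau+1};\tau<\infty]$. If $d(u)\le R$,
then Lemma~\ref{L1} and the inequality $e^x-1\le xe^x$ yield
\[
g_t(u)\le1-\delta(R)+KR\sum_{j\ge0}(\theta^{j+1}-1)L^j\le1-\delta(R)+CR\log\theta ,
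\]
where $C=K\sum_j(j+1)L^{(j-1)/2}$. We choose
$\log\theta=\min\{\frac12\log(1/L),\,\delta(R)/(CR)\}$. This is at least $e^{-C_1R^2}$ for a
suitable $C_1$, and it makes $g_t\le1$ on $\{d\le R\}$.

Put $G_t=g_t\wedge1$. Since $G_t(u)\ge\P_{t,u}(\tau<\infty)$, the Markov property gives
\begin{equation}\label{EG}
\P(E_m)\le\E G_{s+m}(U_{s+m}).
\end{equation}
Conditioning on the first step, we obtain
\[
g_t(u)=\theta\,\E_{t,u}\big[\1(\tau=0)+\1(\tau>0)\,g_{t+1}(U_{t+1})\big]
\ge\theta\,\E_{t,u}G_{t+1}(U_{t+1}).
\]
Thus $\E_{t,u}G_{t+1}(U_{t+1})\le\min\{1,g_t(u)/\theta\}$, and so
\begin{equation}\label{super}
\E_{t,u}G_{t+1}(U_{t+1})\le
\begin{cases}G_t(u)/\theta&\text{if }d(u)\le R,\\ G_t(u)&\text{for all }u.\end{cases}
\end{equation}

(i) By \eqref{super},
$\E G_{t+1}(U_{t+1})\le\theta^{-1}\E G_t(U_t)+(1-\theta^{-1})\P(d(U_t)>R)$. Iterate this and
use \eqref{EG}.

(ii) Take $R=1+2M/(1-\kappa)$, and choose $\eta\in(0,1]$ with $1+\eta M<\theta$. Then
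\[
\E(1+\eta W_{t+1}\mid U_t)\le
\begin{cases}(1+\eta M)(1+\eta W_t)&\text{if }W_t\le R,\\
\big(1-(1-\kappa)\eta/4\big)(1+\eta W_t)&\text{if }W_t>R.\end{cases}
\]
In the second case we used $M\le(1-\kappa)W_t/2$ and $\eta W_t/(1+\eta W_t)\ge\eta/2$. Let
$\Phi_t=\{G_t(U_t)(1+\eta W_t)\}^{1/2}$. Since $W_t\le R$ implies $d(U_t)\le R$, it follows from
\eqref{super} and the Cauchy--Schwarz inequality that
\[
\E(\Phi_{t+1}\mid U_t)\le\rho\,\Phi_t,\qquad
\rho^2=\max\big\{(1+\eta M)/\theta,\ 1-(1-\kappa)\eta/4\big\}<1 .
\]
As $G_t(U_t)\le\Phi_t\le(1+W_t)^{1/2}$, the assertion follows from \eqref{EG}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Clearly (i) implies (ii). By Berbee's lemma \cite{Ber} there is a copy of $Y_{k+n}$ which is
independent of $Y_k$ and differs from $Y_{k+n}$ with probability $\beta(Y_k,Y_{k+n})$. So (ii)
implies (iii), with $R=0$. By \eqref{hfacts}, the sequence $\sqrt{Y_t}-\sqrt{\lambda_t}$ is
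tight, and hence (iii) and (iv) are equivalent. We prove in three steps that (iv) implies (i).

Let $\nu_t(\lambda)$ be the law of $X_{\ge t}$ when \eqref{model} is started in
$\lambda_t=\lambda$. Then $\nu_t(\lambda_t)$ is the conditional law of $X_{\ge t}$ given
$\F_{t-1}$, and Lemma~\ref{L1}(i) shows that
\begin{equation}\label{lip}
\|\nu_t(\lambda)-\nu_t(\lambda')\|\le K_1d(\lambda,\lambda')\le KK_1h(\lambda,\lambda').
\end{equation}

\smallskip
\emph{Step 1: discretization.}
Fix $\varepsilon\in(0,1)$, take $n$ and $R$ as in \eqref{coarse} for
$\xi_t=\sqrt{\lambda_t}$, and put $w=(R+1)/\varepsilon$. Let
$q_v(x)=\lfloor(x+v)/w\rfloor$. If $v$ is uniform on $[0,w)$, then $q_v(x)\ne q_v(x')$ with
probability at most $|x-x'|/w$. By Fubini's theorem there is, for each $k$, a non-random
$v=v_k$ such that
\[
(C_k,C_k'):=\big(q_v(\sqrt{\lambda_k}),\,q_v(\sqrt{\lambda_{k+n}})\big)
\]
differs from $(q_v(A),q_v(B))$ with probability at most $2\varepsilon$. The latter pair has
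independent components. Comparing the joint laws and the two pairs of marginals, we get
\begin{equation}\label{cells}
\beta(C_k,C_k')\le6\varepsilon\qquad\forall k .
\end{equation}

\smallskip
\emph{Step 2: strong mixing.}
Let
\[
\Gamma(N)=\sup_{k,\varphi}\E\big|\E(\varphi\mid\lambda_k)-\E\varphi\big|,
\]
where $k\ge0$ and $\varphi$ runs through the $[0,1]$-valued measurable functions of
$X_{\ge k+N}$. We show that $\Gamma(N)\to0$.

Fix such $k$ and $\varphi$. For $k\le t\le k+N$, let $\varphi_t(\lambda)$ be the mean of
$\varphi$ under $\nu_t(\lambda)$. Then $M_t=\varphi_t(\lambda_t)=\E(\varphi\mid\F_{t-1})$ is a
martingale with values in $[0,1]$. For $m\ge1$ and $t+m\le k+N$, let $e_t(\lambda)$ be the mean
of $|\varphi_{t+m}(\lambda_{t+m})-\varphi_t(\lambda)|$ when the process starts in
$\lambda_t=\lambda$.

Suppose that $h(\lambda,\lambda')\le w$, so that $d(\lambda,\lambda')\le Kw$. Run the coupled
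chain from $U_t=(\lambda,\lambda')$. By \eqref{lip},
\begin{align*}
|\varphi_t(\lambda)-\varphi_t(\lambda')|\le{}&|\varphi_t(\lambda)-\varphi_{t+m}(\lambda_{t+m})|
+K_1d(U_{t+m})\\
&+|\varphi_{t+m}(\lambda'_{t+m})-\varphi_t(\lambda')| .
\end{align*}
We integrate this over $\{\tau\ge m\}$ and apply both parts of Lemma~\ref{L1}. This gives
\begin{equation}\label{poincare}
\delta(Kw)\,|\varphi_t(\lambda)-\varphi_t(\lambda')|\le e_t(\lambda)+e_t(\lambda')+KK_1wL^m .
\end{equation}
Let $C=q_v(\sqrt{\lambda_t})$ for any $v$. We insert in \eqref{poincare} the variable
$\lambda_t$ and a copy of it which is conditionally independent given $C$. By Jensen's
inequality,
\begin{equation}\label{coarsemart}
\E\big|M_t-\E(M_t\mid C)\big|\le\frac{2\,\E|M_{t+m}-M_t|+KK_1wL^m}{\delta(Kw)} .
\end{equation}

Let $J=\lfloor N/(n+m)\rfloor\ge1$. Martingale increments are orthogonal. Hence one of the $J$
consecutive blocks of length $n+m$ in $[k,k+N]$, say $[s,s+n+m]$, satisfies
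$\E(M_{s+n+m}-M_s)^2\le1/J$. Consequently, $\E|M_{t+m}-M_t|\le J^{-1/2}$ both for $t=s$ and for
$t=s+n$. By \eqref{coarsemart}, the variables $M_s$ and $M_{s+n}$ are within $L^1$-distance
\[
\Delta=\big(2J^{-1/2}+KK_1wL^m\big)/\delta(Kw)
\]
of $\E(M_s\mid C_s)$ and $\E(M_{s+n}\mid C_s')$, respectively. These two conditional
expectations take values in $[0,1]$, so their covariance is at most $6\varepsilon$ by
\eqref{cells}. Therefore
\[
\var(M_k)\le\var(M_s)=\cov(M_s,M_{s+n})\le6\varepsilon+2\Delta .
\]
This bound does not depend on $k$ or $\varphi$, so $\Gamma(N)^2\le6\varepsilon+2\Delta$. We let
$N\to\infty$, then $m\to\infty$, and finally $\varepsilon\to0$. It follows that
$\Gamma(N)\to0$.

\smallskip
\emph{Step 3: absolute regularity.}
Fix $\varepsilon$, $n$ and $w$ as in Step~1. Let $k\ge0$, $r=k+1$ and $N>n+1$. We split each
cell of the grid which defines $(C_r,C_r')$ into $H=\lceil w/\varepsilon\rceil$ intervals of
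equal length. Let $I$ and $I'$ be the labels of the small intervals containing
$\sqrt{\lambda_r}$ and $\sqrt{\lambda_{r+n}}$. Labels of probability zero are ignored. A pair
$(i,j)$ of labels, lying in the cells $(c,c')$, is called \emph{good} if
\begin{gather*}
\P(I=i)\ge\frac{\varepsilon}{H}\,\P(C_r=c),\qquad
\P(I'=j)\ge\frac{\varepsilon}{H}\,\P(C_r'=c'),\\
\P(C_r=c,C_r'=c')\le2\,\P(C_r=c)\,\P(C_r'=c').
\end{gather*}
The pair $(I,I')$ violates each of the first two requirements with probability at most
$\varepsilon$. It violates the third with probability at most
$2\beta(C_r,C_r')\le12\varepsilon$. For good pairs,
\begin{equation}\label{dom}
\P(I=i,I'=j)\le2(H/\varepsilon)^2\,\P(I=i)\,\P(I'=j).
\end{equation}

Put $\varepsilon'=KK_1\varepsilon$. By \eqref{lip}, $\nu_t(\lambda)$ varies by at most
$\varepsilon'$ while $\sqrt\lambda$ stays in one small interval. Hence
\[
\beta(\F_k,X_{\ge k+N})\le\varepsilon'+\beta(I,X_{\ge k+N}).
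\]
For each $i$, choose an event $A_i\in\sigma(X_{\ge k+N})$ which maximizes
$\P(A_i\mid I=i)-\P(A_i)$. Let $\chi_i(\lambda)=\nu_{r+n}(\lambda)(A_i)-\P(A_i)$ and
$\bar\chi_i(j)=\E(\chi_i(\lambda_{r+n})\mid I'=j)$. Then $|\bar\chi_i(j)|\le1$ and
\[
\sum_j\P(I'=j)\,|\bar\chi_i(j)|\le\E|\chi_i(\lambda_{r+n})|\le\Gamma(N-n-1).
\]
By the Markov property, \eqref{lip} and \eqref{dom},
\begin{align*}
\beta(I,X_{\ge k+N})=\E\chi_I(\lambda_{r+n})
&\le\varepsilon'+\sum_{i,j}\P(I=i,I'=j)\,|\bar\chi_i(j)|\\
&\le\varepsilon'+14\varepsilon+2(H/\varepsilon)^2\,\Gamma(N-n-1).
\end{align*}
None of these bounds depends on $k$. By Step~2,
$\limsup_N\beta^X(N)\le(2KK_1+14)\varepsilon$, and $\varepsilon$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Fix $k$ and put $s=k+1$. Let $\lambda_s'$ be a copy of $\lambda_s$ which is independent of
$\F_k$, and run the coupled chain from $(\lambda_s,\lambda_s')$. Then $X'_{\ge s}$ is
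independent of $\F_k$ and has the law of $X_{\ge s}$. Therefore
\begin{equation}\label{betaE}
\beta(\F_k,X_{\ge k+n})\le\P(E_{n-1}).
\end{equation}

(i) Both components of $U_t$ have the law of $\lambda_t$ and move according to \eqref{model}.
So $W_t=V_t(\lambda_t)+V_t(\lambda_t')$ satisfies the assumptions of Lemma~\ref{L2}(ii), with
$2M$ in place of $M$. Moreover, $\E W_s\le2\E V_0(\lambda_0)+2M/(1-\kappa)$ for every $s$. The
assertion follows from \eqref{betaE}.

(ii) We compare both components of $U_t$ with a third, independent copy. By (D),
\begin{equation}\label{third}
\P\big(d(U_t)>R\big)\le2\,T\big((R-K)/2\big),\qquad
\E d(U_t)\le2\,\E d(\lambda_t,\lambda_t^*)+K .
\end{equation}
Lemma~\ref{L2}(i) now gives, for $R\ge K$,
\begin{equation}\label{tailbound}
\P(E_m)\le\exp\big(-me^{-C_1R^2}\big)+2\,T\big((R-K)/2\big).
\end{equation}
Take $m=n-1$ and $R^2=(\log n)/(4C_1)$. For large $n$, the first term is at most
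$e^{-\sqrt n}$, and $(R-K)/2\ge R/4$. This proves (ii) with $c=1/(8\sqrt{C_1})$.

(iii) Start the recursion at time $-j$ with the value $0$, feed it with $X_{-j},\dots,X_{-1}$,
and call the result $\lambda^{[j]}$. By (A1),
$\E(d(\lambda_0,\lambda^{[j]})\mid\lambda_{-j})\le L^jd(\lambda_{-j},0)$. By stationarity,
$d(\lambda_0,\lambda^{[j]})\to0$ in probability, and hence almost surely along a subsequence.
Since $|e^{-\lambda}-e^{-\lambda'}|\le Kd(\lambda,\lambda')$, we get
$\lambda^{[j]}\to\lambda_0$ along this subsequence. Its limit superior defines $g$, and
stationarity gives the representation for all $t$. Stationarity also implies $T(r)\to0$. Thus
$X$ is absolutely regular by (ii), and in particular ergodic. The process
$((Y_t,\lambda_t,Z_t))_t$ is a factor of $X$ and is therefore ergodic too.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P1}]
(i) Let $k_2=0$, $k_{n+1}=k_n+n$ and $\pi_n=\psi(\sqrt{\log n})$ for $n\ge2$. Let
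$Z_{k_n}\sim{\rm Bin}(1,\pi_n)$, and let $\lambda_0$ and all other covariates be zero. Define
\[
\lambda_{k_n+1}=Z_{k_n}\log n,\qquad
\lambda_{t+1}=\1(Y_t>0)\log n\quad\text{for }k_n<t<k_{n+1}.
\]
Since $f_t$ does not depend on $\lambda$, (A1) holds. For $k_n<t\le k_{n+1}$ we have
$\lambda_t\in\{0,\log n\}$ and $\P(\lambda_t\ne0)\le\pi_n$. This shows that $T\le2\psi$. On the
other hand,
\[
\beta^X(n)\ge\cov\big(Z_{k_n},\1(Y_{k_n+n}>0)\big)=\pi_n(1-\pi_n)(1-1/n)^n\ge\pi_n/8 .
\]
For $\psi(r)=\min\{1/2,r^{-p}\}$, this model satisfies $\E h(\lambda_t,\lambda_t^*)^p\le2$.

(ii) Let $\zeta,Z_0,Z_1,\dots$ be independent and uniform on $\{-1,1\}$, and let
$c_t=2^{-t-1}$. Let $u_t$ be the function which equals $\pm1$ at $2\pm c_t$ and at $4\pm c_t$,
is linear between these four points, and is constant beyond them. Its Lipschitz constant is
$1/c_t$. Put $\sigma_t=1$ where $u_t\ge0$, and $\sigma_t=-1$ elsewhere. Define
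\[
\lambda_0=(2+\zeta c_0)^2,\qquad
f_t(y,\lambda,z)=\big(3+z\,\sigma_t(\sqrt\lambda)+c_{t+1}u_t(\sqrt\lambda)\big)^2 .
\]
The coupling $Z'=Z\sigma_t(\sqrt\lambda)\sigma_t(\sqrt{\lambda'})$ gives (A2) with $L_2=1/2$.
Condition (A3) holds because the intensities are bounded. By induction,
$\sqrt{\lambda_{t+1}}=3+\zeta Z_t+\zeta c_{t+1}$. Therefore
$n^{-1}\sum_{t<n}Z_tY_{t+1}\to6\zeta$ a.s. The tail $\sigma$-algebra of $X$ is thus
non-trivial, which excludes strong mixing.

(iii) The distance $d=\min\{1,h\}$ has all the other properties in (D). The model
$\lambda_0=1$, $\lambda_{t+1}=2Y_t+1$ satisfies (A1) and (A3) for this $d$. It is not strongly
mixing, by Corollary~\ref{C1} with $\gamma=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
The lower bound is obvious. Fix $k$ and put $s=k+n-m>k$. Given $Z$ and $\F_{s-1}$, draw
$\lambda_s'$ from the conditional law of $\lambda_s$ given $Z_{\ge s}$ alone. Then run the
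coupled chain from time $s$, conditionally on $Z$, with the covariates $Z_s,Z_{s+1},\dots$

By construction, $(\lambda_t',X_t')_{t\ge s}$ has the same law as $(\lambda_t,X_t)_{t\ge s}$,
and it is conditionally independent of $\F_k$ given $Z_{\ge s}$. By strict exogeneity, $\F_k$
is conditionally independent of $Z$ given $Z_{\le k}$. Hence
\[
\beta(\F_k,X'_{\ge s})\le\beta(\F_k,Z_{\ge s})\le\beta(Z_{\le k},Z_{\ge s})\le\beta^Z(n-m).
\]
The sequences $X_{\ge k+n}$ and $X'_{\ge k+n}$ have the same law and agree outside $E_m$. It
follows that
\[
\beta(\F_k,X_{\ge k+n})\le\beta^Z(n-m)+\P(E_m).
\]
Given $Z$, we are dealing with a model with non-random covariates. So Lemma~\ref{L2} applies
conditionally, with constants that do not depend on $Z$. Furthermore, \eqref{third} remains
valid, since it uses only the marginal laws of $U_t$.

(i) Integrating the bound of Lemma~\ref{L2}(i) over $Z$ gives \eqref{tailbound}. Now take
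$R^2=(\log m)/(4C_1)$.

(ii) Given $Z$ and $U_t=(\lambda,\lambda')$, let $Y''\sim\Pois(\lambda)$ be independent of
$(Y_t,Y_t')$. We compare both new intensities with $f_t(Y'',\lambda,Z_t)$ and use
\eqref{pairdrift} twice. This gives
\[
\E\big(d(U_{t+1})\mid U_t,Z\big)\le\kappa\,d(U_t)+2M+K .
\]
Lemma~\ref{L2}(ii) with $W_t=d(U_t)$, followed by Jensen's inequality, yields
$\P(E_m)\le\rho^m(1+\E d(U_s))^{1/2}$. By \eqref{third}, $\E d(U_s)$ is bounded in $s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
Let $s_t=a_t+b_t$, $m_t=\E\lambda_t=\E Y_t$ and $v_t=\var(\lambda_t)$. Then $\inf_tm_t>0$,
$\var(Y_t)=m_t+v_t$, and
\begin{gather}
\lambda_{t+1}-m_{t+1}=s_t(\lambda_t-m_t)+a_t(Y_t-\lambda_t),\label{rec1}\\
m_{t+1}=s_tm_t+z_t,\qquad v_{t+1}=s_t^2v_t+a_t^2m_t .\label{rec2}
\end{gather}
Clearly (ii) implies (i).

Suppose that (iii) holds, say $v_t\le Dm_t$. By \eqref{rec2},
$s_t^2v_t/v_{t+1}\le(1+a_t^2/(Ds_t^2))^{-1}\le\kappa^2$ for some $\kappa<1$. For $t\ge1$, put
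$H_t(\lambda)=|\lambda-m_t|/\sqrt{v_t}$. Then $h(\lambda,m_t)\le\sqrt D\,H_t(\lambda)$ and
$\lambda/m_t\le1+CH_t(\lambda)$. From \eqref{rec1} and $v_{t+1}\ge a_t^2m_t$ we get
\[
\E\big(H_{t+1}(\lambda_{t+1})\mid\lambda_t\big)\le\kappa H_t(\lambda_t)+\sqrt{\lambda_t/m_t}
\le\tfrac{1+\kappa}2H_t(\lambda_t)+C' .
\]
Also $\E H_1(\lambda_1)\le1$. Thus (A3$'$) holds for $d=h$, with
$V_0=h(\cdot,\lambda_0)$ and $V_t=\sqrt D\,H_t$ for $t\ge1$. Theorem~\ref{T2}(i) gives (ii).

Now suppose that (i) holds. With $x_t=s_tm_t/m_{t+1}\in(0,1)$, it follows from \eqref{rec2}
that
\[
v_{t+1}/m_{t+1}^2\le x_t\,v_t/m_t^2+(1-x_t)\,a_t/z_t .
\]
So $v_t/m_t^2$ is bounded, and
$\E(Y_t-\lambda_t)^4=\E(3\lambda_t^2+\lambda_t)\le Cm_t^2$. By \eqref{rec1},
$\lambda_t-m_t=\sum_{j<t}w_{t,j}(Y_j-\lambda_j)$ is a sum of martingale differences, with
non-random weights satisfying $\sum_jw_{t,j}^2m_j=v_t$. The inequalities of Burkholder and
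Minkowski give
\[
\|\lambda_t-m_t\|_4^2\le C\sum_{j<t}w_{t,j}^2\|Y_j-\lambda_j\|_4^2\le C'v_t .
\]
Hence $\|Y_t-m_t\|_4^2\le C''\var(Y_t)$. We use the covariance inequality
$|\cov(\xi,\xi')|\le8\alpha^{1/2}\|\xi\|_4\|\xi'\|_4$, where $\alpha$ is the strong mixing
coefficient between $\xi$ and $\xi'$; see \cite[Section~1.2.2]{Dou}. It provides an $n$ such
that $\corr(Y_{t-n},Y_t)\le1/2$ for all $t\ge n$.

Put $k=t-n$ and $P=s_k\cdots s_{t-1}$. Since $m_{j+1}\ge s_jm_j$, and $s_j$ is bounded away
from zero and infinity, \eqref{rec2} shows that $P^2v_k=v_t+O(m_t)$ and $P^2m_k=O(m_t)$. By
\eqref{rec1}, $\cov(Y_k,Y_t)\ge Pv_k$. Therefore
\[
\frac14\ge\corr(Y_k,Y_t)^2\ge\frac{(P^2v_k)^2}{(P^2v_k+P^2m_k)(v_t+m_t)} .
\]
The right-hand side would tend to $1$ along any subsequence with $v_t/m_t\to\infty$. This
proves (iii).

For the last assertion, let $s=a+b$, so that $v_t=a^2\sum_{j<t}s^{2(t-1-j)}m_j$. If
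$s<\gamma$, then $m_t\asymp\gamma^t$, and $v_t=O(m_t)$ exactly when $s^2<\gamma$. If
$s\ge\gamma$ and $s>1$, then $m_t=O(ts^t)$, whereas $v_t\ge a^2m_0s^{2t-2}$. If $s=\gamma=1$,
then $m_t\asymp t$ and $v_t\asymp t^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C2}]
Let $s_t=a_t+b_t$, $\bar s=\sup_ts_t$ and $D=\bar s/(1-\bar s)$. Given $\lambda_0$ and $Z$, the
intensity $\lambda_t$ has mean $\mu_t$ and a variance $v_t$ with $v_0=0$ and
$v_{t+1}=s_t^2v_t+a_t^2\mu_t$. If $v_t\le D\mu_t$, then
$v_{t+1}\le\bar s(D+1)s_t\mu_t\le D\mu_{t+1}$. Hence $\E h(\lambda_t,\mu_t)^2\le D$ for all
$t$. So $(\sqrt{\lambda_t})_t$ is coarsely mixing if and only if $(\sqrt{\mu_t})_t$ is, and
Theorem~\ref{T1} applies with $d=h$.

(i) The variable $\mu_{k+n}$ is the sum of three independent terms: $s^n\mu_k$,
$(k+n)\zeta_{k+n-1}$ and a remainder. Let $\omega(x)\le1$ be the largest total variation
distance between the laws of $\zeta_0$ and $\zeta_0+u$ for $|u|\le x$. Since $\zeta_0$ has a
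density, $\omega(x)\to0$ as $x\to0$. With an independent copy $\mu_k^*$ of $\mu_k$,
\[
\beta(\mu_k,\mu_{k+n})\le\E\,\omega\big(s^n|\mu_k-\mu_k^*|/(k+n)\big).
\]
As $\E\mu_k\le k\,\E\zeta_0/(1-s)$, this tends to zero uniformly in $k$. By Berbee's lemma,
$(\sqrt{\mu_t})_t$ is coarsely mixing.

(ii) We have $\mu_t/t=\sum_{j<t}3^{-j}\zeta_{t-1-j}+O(1/t)$ with a non-random error bound. Two
such sums whose digits differ at some position $j\le n$ are at least $3^{-n}/2$ apart. Changing
$\sqrt{\mu_t}$ by at most $R$ changes $\mu_t/t$ by $O(t^{-1/2})$. Fix $n$ and $R$, and suppose
that \eqref{coarse} holds for a sufficiently large $k$. Then, outside an event of probability
$\varepsilon$, the digit $\zeta_{k-1}$ equals both a function of $A$ and a function of $B$. For
small $\varepsilon$ this contradicts the independence of $A$ and $B$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C3}]
We apply Theorem~\ref{T3}(ii) with $d=h$. By \eqref{hfacts} and (i), condition (A1) holds for
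every fixed $z\ge0$. Moreover, $h(f_t(y,\lambda,z),F_t(y)+z)\le h(y,\lambda)$. Together with
(ii) and the triangle inequality, this gives
\[
h\big(f_t(y,\lambda,z),f_t(y',\lambda',z')\big)
\le\kappa\,h(\lambda,\lambda')+2h(y,\lambda)+2h(y',\lambda')+M+h(z,z').
\]
For $z=z'$ we obtain \eqref{pairdrift} with the constant $M+4$, by \eqref{hfacts}. For two
independent copies of the process we obtain
\[
\E h(\lambda_{t+1},\lambda^*_{t+1})\le\kappa\,\E h(\lambda_t,\lambda_t^*)+M+4
+2\,\E\big|\sqrt{Z_t}-\E\sqrt{Z_t}\big| .
\]
By (iii), it follows that $\sup_t\E h(\lambda_t,\lambda_t^*)<\infty$.
\end{proof}

\end{document}
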